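# Constant Stretch Is Enough: An Approximation Scheme for Service-Aware Individually Fair Min-Sum-Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Service-aware individually fair min-sum-radii clustering requires each retained point to lie within a personal distance bound of its assigned center. With $k$ centers and $z$ outliers, the known algorithm approximates the cost within $2+\varepsilon$, stretches the bounds by a factor of 2, and takes time exponential in $k$. We reduce the cost factor to $1+\varepsilon$ and remove the exponential dependence on $k$, in exchange for a larger constant stretch. For arbitrary priorities, our randomized algorithm preserves both budgets, has stretch $O(\varepsilon^{-7})$, and runs in time $(k+z)^{\gamma z}n^{\gamma}$, where $\gamma$ depends only on $\varepsilon$. It is therefore a polynomial-time approximation scheme for every fixed $z$. We also prove that the stretch has to increase. At stretch 2, every constant cost factor below 2 is W[1]-hard, even with canonical priorities and no outliers. This answers an open question in the negative. In polynomial time, cost factor $1+\varepsilon$ requires stretch $\Omega(1/\varepsilon)$ under standard assumptions.

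## 1 Introduction

Individual fairness gives each point $x$ a priority radius $\rho(x)$ within which it expects a center (Jung et al., 2020; Mahabadi & Vakilian, 2020). Anonymous (2027) showed that, for minimum sum of radii (MSR), it matters whether this bound applies to the nearest center or to the assigned one. For the latter, *service-aware* version, their Theorem 11 gives cost factor $2+\varepsilon$ and service stretch 2 in time $(k/\varepsilon)^{O(k)}(k+1)^{k+z}n^{O(1)}$. They ask whether cost factor $1+\varepsilon$ is possible at the same stretch. For equal priorities and no outliers, Taziki & Vakilian (2026) obtain cost factor $3.504+\varepsilon$ and stretch 5 in polynomial time.

Much more is known without service bounds. Following a quasi-polynomial scheme (Gibson et al., 2010) and a fixed-parameter tractable (FPT) scheme (Grandoni et al., 2026a), Grandoni et al. (2026b) gave a polynomial-time approximation scheme (PTAS). Feng et al. (2027) gave a faster, deterministic one that allows outliers. Both PTASs use the fact that all optimal clusters in a region can be replaced by one enclosing ball. Service bounds forbid this replacement. A region may contain arbitrarily many clusters that must keep their own centers, and a large ball serves only some of the points inside it.

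We adopt several ideas from these schemes. From Grandoni et al. (2026b) we take randomly shifted blocks of scales, partitions built around sets certified to be expensive, duplication of clusters that are cut, and a final merging step. Like Feng et al. (2027), we track both budgets in a dynamic program, and like both papers we enlarge balls so that small regions can forget them. We also use the priority-ordered net of Plesník (1987), the primal-dual and greedy merging methods of Charikar & Panigrahy (2004), and the truncated exponential radii of Bartal (1996). Representing a cluster by its minimum-priority point is the central device of Anonymous (2027).

### 1.1 Our contributions

**An approximation scheme with constant stretch.** We obtain cost at most $1+\varepsilon$ times the exact-service optimum, with stretch $O(\varepsilon^{-7})$, at most $k$ centers, and at most $z$ outliers (Theorem 12). For fixed $\varepsilon$, the running time is FPT in $k+z$, and it is polynomial for unrestricted $k$ when $z$ is fixed. To our knowledge, this is new even for equal priorities.

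There are two new ingredients. *Patches* let a cluster be divided among subproblems without spending another center. *Ordered carving* builds one hierarchy that works whichever priorities have already been served by larger balls.

**Lower bounds on the trade-off.** Our algorithm does not keep stretch 2, and no FPT approximation scheme can unless $\mathrm{FPT}=\mathrm W[1]$. For $2\le\tau<3$, every cost factor below $\tau/(\tau-1)$ is W[1]-hard at stretch $\tau$ (Theorem 13). Thus the cost factor of Anonymous (2027) is optimal at their stretch. In polynomial time, stretch $\Omega(1/\varepsilon)$ is necessary (Theorem 14), so our stretch is optimal up to the exponent.

Section 2 sets notation. Section 3 reduces the problem to one in which clusters can be divided, and Section 4 solves that problem. Section 5 proves the lower bounds.

## 2 Preliminaries

The input is an $n$-point metric $(P,d)$, budgets $k\ge1$ and $z\ge0$, and priorities $\rho:P\to\mathbb R_{\ge0}$. We absorb the fairness parameter $\lambda$ of Anonymous (2027) into $\rho$.

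**Definition 1 (Service-aware MSR).** A solution discards at most $z$ points and partitions the others into at most $k$ clusters, each containing a designated center. Its cost is the sum of the cluster radii. It has *stretch* $\tau$ if each retained point $x$ is within $\tau\rho(x)$ of its own center. The minimum cost at stretch 1 is $\mathrm{OPT}$.

We assume $0<\mathrm{OPT}<\infty$. The case $\mathrm{OPT}=0$ means $n\le k+z$ and is trivial.

A ball $(c,r)$ with $c\in P$ *$\tau$-serves* $x$ if $d(x,c)\le\min\{r,\tau\rho(x)\}$. A *$\tau$-cover* of a set is a family of balls that $\tau$-serves all its points. It suffices to find at most $k$ balls that $\tau$-serve all but $z$ points. We then keep the largest ball at each center, assign centers to themselves, and assign every other served point to a ball serving it.

Fix a total order $\prec$ on $P$ along which $\rho$ is nondecreasing. The words *first*, *earlier*, and *later*, applied to points, refer to this order.

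We take $1/\varepsilon$ to be a sufficiently large integer and prove cost factor $1+O(\varepsilon)$. All hidden constants are absolute, and running times omit polynomial factors in the encoding length. Put $L=\varepsilon^{-4}$ and $g=8^L$. At a scale $s$, the algorithm works in one of two modes:

| Mode | Threshold $h$ | Crowd size $M$ |
|---|---|---|
| fresh | $s/L$ | $L^4$ |
| entered | $4^{-L}s$ | $16^L$ |

In either mode let $R=(5+\lceil\varepsilon^{-2}\ln(M+1)\rceil)s$. Let $K=O(\varepsilon^{-2}\log(1/\varepsilon))$ be the value of $R/s$ in fresh mode. Let $t=O(\varepsilon^{-7})$ be the value of $10R/(\varepsilon s)$ in entered mode. Both modes satisfy

$$R/\varepsilon\le\varepsilon Mh/L,\qquad 6R\le\varepsilon2^Ls,\qquad 10Ks\le10R\le t\varepsilon s.\tag{1}$$

## 3 Making Clusters Divisible

In this section, we replace balls by priced objects that can be copied without using the center budget. On a first reading, one may take $z=0$ and $F=\emptyset$.

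### 3.1 Guesses and anchors

Fix an optimal solution. Guess a power of two $\Gamma\in[\mathrm{OPT},2\,\mathrm{OPT})$ and the fewer than $1/\varepsilon$ optimal balls of radius above $\varepsilon\Gamma$. Keep these balls and subtract their number from $k$. Let $V$ be the set of *clients*, the points they do not 1-serve.

Let $O^*$ be the set of optimal outliers in $V$. The *comparison clusters* are the nonempty intersections of the other optimal clusters with $V$, with their original centers and radii. They partition $V\setminus O^*$. Write $\omega\le\Gamma$ for their total radius.

Put each client into a *flagged* set $F$ independently with probability $1/(k+2)$. With probability at least $(k+2)^{-z}/e$, the set $F$ contains $O^*$ and avoids the first point of every comparison cluster. The analysis assumes this event.

Call $u>0$ *good* if every $t$-cover $A$ of $V\setminus O^*$ with radii at most $3\varepsilon\Gamma$ satisfies
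$$u(k-|A|)\le\operatorname{cost}(A)+\Gamma.$$
Every $u\le\Gamma/n$ is good. We can therefore guess, among $O(\log n)$ values, the largest good $u$ in $\{4\varepsilon\Gamma2^{-j}:j\ge0\}$. Put $v=u/8$.

Build a set $N$ of *anchors* by scanning $V\setminus F$ in order. Add $x$ unless an earlier anchor lies within $2\min\{\rho(x),v\}$ of it.

**Lemma 2.** *One can designate $O(\Gamma/v)$ comparison clusters as exceptional so that:*

*(a) every other comparison cluster has radius at most $v$, and its first point is its only anchor;*

*(b) if one ball of radius $r\le3\varepsilon\Gamma$ $t$-serves $j$ entire nonexceptional clusters, then $j\le1+2r/u$.*

*Proof.* Suppose we can reduce the number of comparison balls by $j$, at additional cost at most $uj/2$, and still have a $t$-cover with radii at most $3\varepsilon\Gamma$. Goodness gives $uj\le2\Gamma+uj/2$, so $j\le4\Gamma/u$. We designate three families.

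First, take the at most $\Gamma/v$ clusters of radius above $v$. Each remaining cluster has at most one anchor, because any two of its points $x\prec y$ satisfy $d(x,y)\le2\min\{\rho(y),v\}$.

Second, take the remaining clusters whose first point $p$ is not an anchor. Draw an arrow from each to a cluster containing an anchor $q\prec p$ with $d(p,q)\le2\min\{\rho(p),v\}$. Arrows lead to clusters with earlier first points, so they form a forest. At least half of their tails lie on one side of its bipartition. Delete these tails and enlarge their heads by $4v=u/2$. The points of the deleted clusters are now served with stretch at most 5. Hence this family has at most $8\Gamma/u$ members.

Third, call a set of $j\ge2$ remaining clusters a *group* if a ball of radius at most $\min\{3\varepsilon\Gamma,u(j-1)/2\}$ $t$-serves their union. Take the members of a maximal family of disjoint groups. Replacing each group by its ball shows that there are at most $8\Gamma/u$ members. Maximality gives (b). □

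### 3.2 Columns and their rounding

**Definition 3 (Columns).** A *column* has a center $c\in P$, a radius $r$, and one of three types. It serves the clients $x$ that satisfy $d(x,c)\le r\le t\rho(x)$ and the rule of its type.

- A *regular* column has price $r$ and a *key* $p\in V\setminus F$ with $d(p,c)\le\min\{r,\rho(p)\}$. Its rule is $x\succeq p$.
- A *surplus* column has price $r+u/\varepsilon$ and no further rule.
- A *patch* has price $r$ and center $c\in N$. Its rule is that either $\rho(x)>2\rho(c)$, or $x\notin N$ and $x\succ c$.

A family is *admissible* if it has at most $k$ regular columns and leaves at most $z$ clients unserved, all of them flagged.

**Lemma 4.** *Given an admissible family of price $\Pi\le2\Gamma$, one can find in polynomial time at most $k$ balls that $5t$-serve all its served clients and cost at most $\Pi+O(\varepsilon\Gamma)$.*

*Proof.* Make each regular or surplus column a ball. Process the served clients in order, choosing a serving column for each. If the chosen column is a patch, assign the client to the ball that received the patch's center. That center is earlier and unflagged, so it has already been assigned. Otherwise assign the client to the column's own ball. Add the radius of each used patch, once, to the ball that received its center.

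The resulting family $Y$ has cost at most $\Pi$. By induction, each anchor $x$ is within $2t\rho(x)$ of its assigned center, since a patch at $c$ serving $x$ gives distance at most $t\rho(x)+2t\rho(c)\le2t\rho(x)$. Every other client is then within $3t\rho(x)$. A ball arising from a regular column receives no client earlier than its key.

If $|Y|\le k$, we are done. Otherwise the number $E$ of surplus columns satisfies $1\le|Y|-k\le E\le2\varepsilon\Gamma/u$. Thus $2u\le4\varepsilon\Gamma$, and $2u$ is not good. Let $A$ be a cover witnessing this, and put $\Delta=k-|A|$. Then
$$\operatorname{cost}(A)+\Gamma<2u\Delta,\qquad 1\le E<4\varepsilon\Delta.$$

Call a ball of $Y$ *available* if it arises from a regular column, has radius at most $32\varepsilon\Gamma$, and has not been merged. At most $1/(16\varepsilon)\le\Delta/4$ balls fail the radius condition. A *merge* replaces $j\ge2$ available balls by one ball of radius $r\le67\varepsilon\Gamma$ that $5t$-serves their assigned clients. While more than $k$ balls remain, perform a merge minimizing $r/(j-1)$. One can be found by trying all centers and distances.

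Before each merge, at most $2(|Y|-k)$ balls have been used. So at least $k-2E-\Delta/4\ge|A|+\Delta/2$ are available. Group them by a ball of $A$ that $t$-serves their key. Consider a client $x$ in a ball of radius $r$ with key $p$, grouped under $(c_A,r_A)$. Then
$$d(x,c_A)\le d(x,p)+d(p,c_A)\le\min\{2r+r_A,\ (4t+1)\rho(x)\}.$$
Each group with at least two members is therefore a possible merge. Together these merges save at least $\Delta/2$ balls and have total radius at most $\operatorname{cost}(A)+4\Gamma\le10u\Delta$.

Hence the chosen merge always has ratio at most $20u$. All merges but the last cost at most $20uE\le40\varepsilon\Gamma$ in total, and the last costs at most $67\varepsilon\Gamma$. □

### 3.3 Free sets and items

A set $X\subseteq V$ is *$\sigma$-free* if either

- $\sigma\ge v$ and $\operatorname{diam}X\le\sigma$; or
- $X\cap N=\emptyset$, and some anchor $q$ earlier than all of $X$ has $\operatorname{diam}(X\cup\{q\})\le\sigma$.

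The property survives taking subsets and increasing $\sigma$. Moreover,

$$\text{a union of $\sigma$-free sets that has diameter at most $D$ is $(D+\sigma)$-free.}\tag{2}$$

This is immediate for $\sigma\ge v$. For $\sigma<v$, use the earliest of the sets' anchors.

The *standard column* of a $\sigma$-free set has radius $\sigma$. It is a surplus column centered in the set if $\sigma\ge v$, and a patch at $q$ otherwise. Its price is at most $9\sigma/\varepsilon$, and it serves every point of the set with priority at least $\sigma/t$.

Let $\varphi(T)$ be the minimum of $\sum_i\sigma_i$ over covers of $T$ by $\sigma_i$-free sets.

**Lemma 5.** *A value $\widehat\varphi(T)\in[\varphi(T),8\varphi(T)]$ can be computed in polynomial time.*

*Proof.* Let $r$ range over $v$ and the pairwise distances. Define *test sets* of weight $r$ in two ways. If $r\ge v$, take the points of $T$ within $r$ of a given point. For any $r$, take the non-anchors of $T$ that are later than a given anchor and within $r$ of it. Each test set is $2r$-free, and each $\sigma$-free subset of $T$ lies in a test set of weight at most $\sigma$.

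Greedily choose a maximal vector $y\in\mathbb R_{\ge0}^T$ whose sum over each test set is at most its weight. Then $y(T)\le\varphi(T)$, and the tight test sets cover $T$. Select disjoint tight sets greedily by decreasing weight, and unite each rejected set with a selected set that blocked it. For a selected set of weight $r$, the union has diameter at most $6r$, so it is $8r$-free by (2). Thus $\varphi(T)\le8y(T)$, and we return $8y(T)$. □

An *item* is a nonempty set $X\subseteq V$ with a *size* $\sigma$, which is a power of two, and a column of radius at most $\sigma$ serving $X$. We require the following.

- **(P1)** $\operatorname{diam}X\le\sigma$, and all priorities in $X$ are at least $\varepsilon\sigma$.
- **(P2)** $X$ is $\sigma$-free after deleting at most one *special point*. A special point is an anchor, and occurs only if $\sigma<v$ and the column is regular.
- **(P3)** If $\sigma\ge v$ and the column is a patch at $q$, then all priorities in $X$ exceed $2\rho(q)$.

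By convention, an item consisting only of its special point $p$ is reset to size 0 and given the regular column of radius 0 with center and key $p$.

**Lemma 6.** *The set $V\setminus O^*$ can be partitioned into items of total size $O(\Gamma)$ and total price at most $\omega+O(\varepsilon\Gamma)$. Each comparison cluster contributes one regular column and at most one special point.*

*Proof.* Consider a comparison cluster with center $c$, radius $r$, and first point $p$. Put $\theta=\rho(p)$. Let $q=p$ if $p\in N$. Otherwise let $q\prec p$ be an anchor within $2\min\{\theta,v\}$ of $p$. Put $b=r+d(p,q)$, so that $d(q,c)\le\min\{b,3\theta\}$. By Lemma 2, the values $b$ sum to $O(\Gamma)$. If $b=0$, the cluster is a size-0 item.

Suppose $b,\theta>0$. Put $w_j=(12\varepsilon)^jb$. Let $J$ be the largest $j\ge1$ with $w_j\ge3\theta$, or 0 if there is none. Cut the cluster at the priorities $w_1>\dots>w_J$. This gives layers $0,\dots,J$, where layer $j$ has priorities at most $w_j$ if $j\ge1$, and above $w_{j+1}$ if $j<J$. Discard empty layers.

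Give layer $j$ the size $\sigma\in[2w_j,4w_j)$. The layer and $q$ lie within $w_j$ of $c$, so their union has diameter at most $\sigma$. All its priorities exceed $w_{j+1}/3=4\varepsilon w_j$. This proves (P1).

Property (P2) is immediate if $\sigma\ge v$, so let $\sigma<v$. Two points $x\prec y$ of the layer are within $\min\{2\rho(y),v\}$, so at most one is an anchor. If $j<J$, each point $x$ has $\rho(x)>3\theta$. Then $d(x,q)<\min\{2\rho(x),v\}$, so $x\notin N$. Declare the anchor of layer $J$, if any, special. The anchor $q$ shows that the rest of the layer is $\sigma$-free.

If $J=0$, use the regular column $(c,r)$ with key $p$. Otherwise use the patch $(q,r+3\theta)$ for layer 0, patches $(q,\sigma)$ for the middle layers, and the regular column $(c,\sigma)$ with key $p$ for layer $J$. These satisfy (P3). Since $3\theta\le w_1$, their total price is $r+O(\varepsilon b)$.

If $\theta=0<b$, then $p=q=c$, and $p$ is the cluster's only point of priority 0. Make $\{p\}$ a size-0 item, and treat the other points as above with $J=\infty$. □

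## 4 The Ordered Carving Algorithm

In this section, we find a cheap admissible family. We construct a random hierarchy, optimize over the families that respect it, and show that the items of Lemma 6 can be made to respect it at small expected price.

### 4.1 The hierarchy

Choose $i$ uniformly from $\{L,\dots,2L-1\}$ and put $s_1=2^{-i}\Gamma$. The scales $s_1,s_1/2,\dots$ are grouped into *blocks* of $L$ consecutive scales. The block $2^La,\dots,4a,2a$ has *base* $a$. We stop after a block whose last scale is below both $v$ and the smallest positive distance. Also put $s_0=2^{-L}\Gamma/(z+1)$.

Let $W_s$ be the set of clients with priority at least $\varepsilon s$, excluding anchors if $s<v$. The *window* of a set $U$ is $U\cap W_s$ in fresh mode, and $\{x\in U\cap W_s:\rho(x)<2\varepsilon s\}$ in entered mode. For $x$ in the window, its *witness set* $T_x$ consists of the window points $y\preceq x$ with $d(x,y)\le s$. Call $x$ *heavy* if $\widehat\varphi(T_x)>8h$. Then $\varphi(T_x)>h$ for heavy points, and $\varphi(T_x)\le8h$ for the others.

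**Algorithm 1** Ordered carving of a part $U$ at scale $s$

1. Scan the window in order, skipping points already in a zone. A heavy point $x$ becomes a *candidate* if no earlier candidate lies within $3s$ of it. Each new candidate tosses a coin, which is fair if $s>s_0$ and always heads otherwise.
   - On tails, do nothing further.
   - On heads, if fewer than $M$ sites lie within $2R$ of $x$, make $x$ a *site*.
   - On heads otherwise, open a *zone*. It consists of $x$ and all later window points within $4R$ of $x$ that are not yet in a zone. Its *crowd* is any $M$ of the sites within $2R$ of $x$.
2. For each site in order, independently draw $\xi\in[0,\varepsilon^{-2}s\ln(M+1)]$ with
$$\Pr[\xi\ge y]=\frac{(M+1)e^{-\varepsilon^2y/s}-1}{M}.$$
Its *cell* consists of the points of $U$ within $4s+\xi$ of it that lie in no zone and no previous cell.
3. The other points of $U$ form the *remainder*.

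Start with the single part $V$ at scale $s_1$. Nonempty cells and remainders become the parts at the next scale, while zones are not divided further. A cell is in entered mode, and a remainder inherits the mode of $U$. At the start of every block, all parts become fresh. After the last scale, each point outside the zones becomes a *leaf*.

The root $V$, the cells, the zones, and the leaves are the nodes of a tree. A cell carved from a fresh part is an *entry cell*.

Cells have diameter at most $2R$, and zones at most $8R$. Within one call of Algorithm 1, witness sets of distinct candidates are more than $s$ apart. Crowds are disjoint, because the points opening zones are more than $4R$ apart.

**Lemma 7.** *Fix the outcome of Step 1. A set $X\subseteq U$ of diameter at most $\sigma\le s$ meets, in expectation, at most $1+4\varepsilon^2\sigma/s$ of the resulting cells and remainder.*

*Proof.* Every site whose cell can meet $X$ is within $R$ of a fixed point of $X$. There are at most $M$ such sites, since the last of them had fewer than $M$ sites within $2R$ when it was chosen.

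A site $x$ *swallows* $X$ if $4s+\xi\ge d(x,X)+\sigma$. It *cuts* $X$ if $4s+\xi\ge d(x,X)$ but it does not swallow $X$. The function $y\mapsto\ln(\Pr[\xi\ge y]+1/M)$ is $(\varepsilon^2/s)$-Lipschitz on $\mathbb R$. Hence
$$\Pr[\text{cut}]\le(e^{\varepsilon^2\sigma/s}-1)\,(\Pr[\text{swallow}]+1/M).$$
The number of pieces of $X$ is at most one plus the number of cuts before the first swallow. Multiply the inequality by the probability that no earlier site swallows $X$, and sum over the at most $M$ sites. The expected number of these cuts is at most $2(e^{\varepsilon^2\sigma/s}-1)\le4\varepsilon^2\sigma/s$. □

### 4.2 Optimizing over the hierarchy

A *plan* places at most $g$ columns at each node. A column at node $Q$ *credits* a client $x\in Q$ if both of the following hold:

- the column serves $x$;
- its metric ball contains the highest entry cell strictly below $Q$ that contains $x$, if there is such a cell.

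A plan is *valid* if it has at most $k$ regular columns and leaves at most $z$ clients uncredited, all of them flagged. The columns of a valid plan form an admissible family.

**Lemma 8.** *A cheapest valid plan can be found in time $n^{O(gL)}$.*

*Proof.* Shrinking a radius to the largest distance attained in its ball loses no credit. So only polynomially many columns need to be considered.

Let $Q$ be an entry cell. A column placed strictly above $Q$ either credits nobody in $Q$, or has a ball containing $Q$ and credits every client of $Q$ that it serves. In the second case, Definition 3 shows that it credits a suffix of $Q\cap N$ and a suffix of $Q\setminus N$ under $\prec$. The set of clients in $Q$ credited from above therefore has at most $(n+1)^2$ possibilities. We use this set as the state at $Q$.

At any other non-root node, record the state of its nearest entry-cell ancestor, together with the columns at that ancestor and at the cells in between. These cells belong to one block, so there are at most $L$ of them. If there is no such ancestor, record the root's columns. There are $n^{O(gL)}$ states, and each determines which clients in the node are credited from above.

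For each node and state, tabulate the least price in the subtree for every number of regular columns and of uncredited clients. Enumerate the columns at the node, which determines the children's states, and combine the children's tables by min-plus convolution. Uncredited clients are counted, and checked to be flagged, at zones and leaves. □

### 4.3 Constructing a valid plan

The construction in this subsection is used only in the analysis. Start with the items of Lemma 6, all *open*. Each client outside $O^*$ will always either lie in exactly one open item or be *settled*. To *host* a set at a node means to place its column there and settle its points. Settled points leave their open items, and empty items disappear.

First host at the root all items of size above $s_1$. There are $O(4^L)\le g$ of them.

Now consider a part $U$ at scale $s$. An open item in $U$ is *current* if its size is a scale of the present block. It is *due* if $U$ is fresh and its size is $s$, or if $U$ is entered and it is current. Due items have size at least $h$.

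For now, we *guide* some of the coins. A candidate shows heads if it is the first candidate within $3s$ of some due item. Any other candidate at a scale $s>s_0$ shows tails if its witness set meets $O^*$. All other randomness is unchanged. Section 4.4 accounts for the probability of following this guidance.

After Algorithm 1 has run on $U$, apply the following steps in order. Statements about witness points always refer to their status before these steps.

- **(S1) Zones.** A zone is *absorbed* if $U$ is fresh and some witness set of its crowd contains a settled point. In that case, settle its open points without adding a column. Otherwise its open points form a $9R$-free set, and we host them at the zone with the standard column.
- **(S2) Cuts.** Divide each open item among the cells and the remainder. One piece keeps the item's identity and column; it is the piece with the special point, if there is one. The other pieces become new items of the same size with standard columns. We call them *copies*.
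- **(S3) Cells.** If at most $g$ current items in a cell meet $W_s$, host those items at the cell. Otherwise their points in $W_s$ form a $3R$-free set. Host this set at the cell with its standard column, called a *cell cover*.
- **(S4) Remainder.** For each due item $X$ in the remainder, remove $X\cap W_s$ and partition it into new free items of total size at most $16h$, with standard columns. We call them *replacements*.

At the end, host the surviving items at their leaves. Finally, increase the radius of each column at a cell by $7Ka$, where $a$ is the base of the cell's block. Do the same at the root with $a=s_1$.

**Lemma 9.** *These steps can be carried out, and they produce a valid plan.*

*Proof.* We maintain two invariants before processing scale $s$:

- **(I1)** Each open item lies in a single part and has size at most $s$.
- **(I2)** In an entered part, current items avoid $W_{2s}$.

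By (I1), (P1), and (P2), the intersection of an open item with $W_s$ is $s$-free. The freeness claims in (S1) and (S3) then follow from (2).

For (S4), the set $X\cap W_s$ lies in the window, by (I2) in the entered case. Suppose it contains a heavy point $x$. Some candidate no later than $x$ lies within $3s$ of $x$. Let $y$ be the first candidate within $3s$ of the due item that contained $x$ before (S1). Then $y\preceq x$, $d(x,y)\le4s$, and $y$ shows heads. Whether $y$ becomes a site or opens a zone, $x$ cannot lie in the remainder, a contradiction.

So the last point $x$ of $X\cap W_s$ is not heavy, and $X\cap W_s\subseteq T_x$. Hence $\varphi(X\cap W_s)\le8h$. Making a cheapest cover disjoint and rounding its sizes up to powers of two gives the replacements. They satisfy (P1) because $16h\le s/2$. In entered mode they are not current, because $16h\le a$.

Steps (S3) and (S4) restore (I2). They also restore (I1), since an item of size $s$ lies in $W_s$ except possibly for its special point. After the last scale, any item of positive size would by (P2) contain a non-anchor closer to an anchor than the smallest positive distance. So only size-0 items reach the leaves.

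No step increases the number of regular columns, and each node receives at most $g$ columns. After enlargement, a hosted item of size $\sigma$ has a column of radius at most $8K\sigma\le t\varepsilon\sigma$. A zone column or cell cover has radius at most $10R\le t\varepsilon s$. Thus each column serves the set it was placed for. Entry cells strictly below a cell or the root have diameter at most $2Ka$, so the enlarged column also credits that set.

It remains to consider an absorbed zone at scale $s$. Let $y$ be a settled witness point. Since $U$ is fresh, $y$ was settled at the root or at a cell of an earlier block, whose base satisfies $a\ge s$. Each point $x$ of the zone is later than $y$ and within $7R\le7Ka$ of it. Hence $x$ meets the distance, priority, and key conditions of the enlarged column of $y$.

If that column is a patch at $q$, there are two cases. Either $\rho(y)>2\rho(q)$, and so $\rho(x)>2\rho(q)$. Or, by (P3) and the definition of standard columns, the patch was made for a size below $v$. Then $s<v$, so $x\notin N$, and $x\succ y\succ q$. In both cases the patch serves $x$. Since $x$ and $y$ lie in the same part $U$, the column also credits $x$.

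Thus every client outside $O^*\subseteq F$ is credited. □

### 4.4 Approximation and running-time analysis

Let $S$ be the total size, measured at creation, of all items ever created. The main issue is that the same small items may make points heavy at many scales. The next proof prevents them from being charged repeatedly.

**Lemma 10.** *Zone columns and cell covers have total price $O(\varepsilon)(S+\Gamma)$.*

*Proof.* Each such column has price $O(R/\varepsilon)$, which is $O(\varepsilon Mh/L)$ by (1).

*Cell covers.* A cell cover is caused by more than $g$ current items, of total size above $ga\ge4^Ls\ge Mh$. An item is current at no more than $L$ scales. So cell covers have total price $O(\varepsilon S)$.

*Zones caused by outliers.* Consider zones in which at least $M/4$ of the crowd's witness sets meet $O^*$. At a scale $s>s_0$, each such site showed heads because of a due item, and each due item accounts for at most one site per scale. Due items have size at least $h$, so these zones have total price $O(\varepsilon S)$. At each scale $s\le s_0$ there are at most $z$ such zones. Their total price is $O(z\varepsilon^{-7}s_0)=O(\varepsilon\Gamma)$.

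*Other zones.* Call the remaining unabsorbed zones *ordinary*. We claim that each has at least $M/2$ crowd sites whose witness sets consist entirely of open points. In fresh mode this is immediate.

In entered mode, witness points have priority below $2\varepsilon s$. They were therefore not settled by a cell cover, at the root, or in an earlier block. At most $gL\le M/4$ items have been hosted above the part in the present block. If one of them contains a witness point, its diameter is at most $s$ by (P1), so it meets only one witness set. This proves the claim. Fix $M/2$ such sites for each ordinary zone.

These witness sets contain special points only if $s\ge v$. Suppose they contain $j$ special points of nonexceptional clusters. By Lemma 2(a), those clusters have all priorities at least $\varepsilon s$ and lie within $3R$ of the point that opened the zone. By (1), $3R\le\min\{t\varepsilon s,3\varepsilon\Gamma\}$. Lemma 2(b) then gives

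$$vj\le v(1+6R/u)\le2R.\tag{3}$$

Fix one of the $L$ positions in a block, and consider only the scales in that position. We process them from smallest to largest while maintaining weighted *bundles*. Initially each item ever created forms a bundle. Its weight is the item's size at creation, and its point set is the item at creation without its special point. Each special point of an exceptional cluster forms a further bundle, of weight $v$. The total weight is $S+O(\Gamma)$. The point set of a bundle of weight $w$ will always be $w$-free.

At scale $s$, each fixed site *calls* the bundles containing the items that hold its non-special witness points at that scale. It also calls the bundles containing its exceptional special witness points. For each ordinary zone, we merge all bundles called by its sites into one bundle of weight $6R$.

Every called bundle has weight at most $s$. For initial bundles this follows from (I1), or from $s\ge v$ in the case of special points. For merged bundles it follows from (1), since successive processed scales differ by a factor of $2^L$. The union of the bundles called for one zone has diameter at most $4R+4s$, so it is $6R$-free by (2).

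No bundle is called by two sites at the same scale. Indeed, by induction, every member of a merged bundle has been in the part where that bundle was last merged, or in a descendant of that part. At a larger scale, the bundle can therefore be called only from the ancestor of that part. Within one part, a set of diameter at most $s$ meets at most one witness set.

Each fixed site has $\varphi(T_x)>h$. Its called bundles cover $T_x$ together with $v$-free singletons for the nonexceptional special points. By (3), the bundles called for a zone weigh at least $Mh/2-2R$. The merge therefore lowers the total weight by at least $Mh/2-8R\ge Mh/4$.

Summing over the $L$ positions gives $\sum Mh=O(L)(S+\Gamma)$, where the sum is over all ordinary zones. Their total price is thus $O(\varepsilon)(S+\Gamma)$. □

**Lemma 11.** *With guided coins, with probability at least $1/2$, we have $S=O(\Gamma)$ and the plan has price at most $\omega+O(\varepsilon\Gamma)$.*

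*Proof.* Condition on $s_1$. An item of size $\sigma$ is cut only at scales $s\ge\sigma$. By Lemma 7, the expected number of items arising from it by repeated copying, including itself, is at most
$$\prod_{s\ge\sigma}(1+4\varepsilon^2\sigma/s)\le e^{8\varepsilon^2}.$$
The replacements created directly from it have total size at most $16\sigma/L+16L2^{-L}\sigma\le17\sigma/L$.

Let $S_0=O(\Gamma)$ be the total size of the initial items. Then
$$\mathbb ES\le e^{8\varepsilon^2}(S_0+17\,\mathbb ES/L).$$
The process is finite, so $\mathbb E[S-S_0]=O(\varepsilon^2\Gamma)$. It follows that the standard columns of copies and replacements have expected total price $O(\varepsilon\Gamma)$. It also follows that replacements and their copies have expected total size $O(\Gamma/L)$.

Enlarging the column of a hosted item of size $\sigma$ costs $7Ka(\sigma)$, where $a(\sigma)$ is the largest number $s_12^{-jL}<\sigma$ with $j\ge0$. For a fixed $\sigma$, the random choice of $s_1$ gives
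$$\mathbb E\,a(\sigma)\le\frac\sigma L\sum_{j\ge1}2^{-j}=\frac\sigma L.$$
Use this bound for initial items and their copies, and use $a(\sigma)\le\sigma$ for all other items. The expected total enlargement is $O(K\Gamma/L)=O(\varepsilon\Gamma)$.

Together with Lemma 10, the columns and enlargements added to those of Lemma 6 have expected price $O(\varepsilon\Gamma)$. Apply Markov's inequality to this price and to $S$. □

**Theorem 12.** *For every $\varepsilon\in(0,1]$, there is a randomized algorithm for service-aware MSR with arbitrary priorities that runs in time $(k+z)^{\gamma z}n^\gamma$, where $\gamma=2^{O(\varepsilon^{-4})}$. Whenever $\mathrm{OPT}<\infty$, it returns with probability at least $2/3$ a solution with at most $k$ centers, at most $z$ outliers, cost at most $(1+\varepsilon)\mathrm{OPT}$, and stretch $O(\varepsilon^{-7})$.*

*Proof.* One trial enumerates $\Gamma$, the large balls, and $u$. For each choice, it draws $F$, builds the hierarchy, and applies Lemmas 8 and 4. It discards any outcome that violates a budget or has stretch above $5t$. A trial takes time $n^{2^{O(L)}}$.

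Suppose the guesses and $F$ are correct and the event of Lemma 11 occurs. Then Lemmas 8 and 9 give an admissible family of price at most $\omega+O(\varepsilon\Gamma)\le2\Gamma$. Lemma 4 and the guessed balls yield a solution of cost $(1+O(\varepsilon))\mathrm{OPT}$ that respects both budgets.

It remains to remove the guidance. There are at most $\lceil\log_2(z+1)\rceil$ scales above $s_0$. At each of them, at most $z$ coins are guided to tails, and at most one per due item is guided to heads. These due items have size above $4^{-L}\Gamma/(z+1)$. So when $S=O(\Gamma)$, at most $m=O(4^Lz\log(z+1))$ fair coins are guided. Each such history is at least $2^{-m}$ times as likely with fair coins as with guided coins.

A trial therefore succeeds with probability at least $2^{-m}(k+2)^{-z}/(2e)$. Repeat it $O(2^m(k+2)^z)$ times, return the cheapest solution found, and rescale $\varepsilon$.

Finally, a sampled radius matters only through its position among $n$ distances. Polynomially many random bits per trial reproduce these distributions with error negligible compared with the success probability. □

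## 5 Lower Bounds on the Cost–Stretch Trade-off

In this section, we show that a larger stretch is necessary. The theorems are stated for deterministic algorithms. The same reductions exclude bounded-error algorithms, unless W[1] has bounded-error FPT algorithms or $\mathrm{NP}\subseteq\mathrm{BPP}$, respectively.

### 5.1 Cost factor two is optimal at stretch two

For $z=0$, the *canonical* priority of $x$ is the least radius of a ball around $x$ containing $\lceil n/k\rceil$ points. We use the following theorem of Lin (2021). For each constant $c>1$, it is W[1]-hard, with parameter $\kappa$, to distinguish graphs with a $\kappa$-clique from graphs whose cliques all have fewer than $\kappa/c$ vertices. This theorem has also been applied to capacitated MSR (arXiv:2612.36267).

**Theorem 13.** *Fix $2\le\tau<3$ and $1\le\alpha<\tau/(\tau-1)$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm running in time $f(k)n^{O(1)}$ returns at most $k$ clusters with stretch $\tau$ and cost at most $\alpha\,\mathrm{OPT}$ whenever $\mathrm{OPT}<\infty$. This holds for $z=0$ and canonical priorities.*

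*Proof.* Choose a rational $\theta\in[1/2,1/(\tau-1))$ and a constant $c$ with $(1+\theta)(1-1/c)>\alpha$. Let $G$ have $m\ge2$ vertices, none isolated, and let $\kappa\ge2$. Take the shortest-path metric of the following weighted graph.

- For each $i\in[\kappa]$, *group* $i$ has a *core* $p_i$ and, for each $a\in V(G)$, exactly $\kappa^2$ points labeled $a$. The labeled points of a group are joined to one another by edges of length 1, and to $p_i$ by edges of length $\theta$.
- For each ordered pair $i\ne j$ and each $a\in V(G)$, there is a *test* $x_{i,j,a}$. It has edges of length 1 to the labeled points of group $i$ whose label is not $a$, and to those of group $j$ whose label is adjacent to $a$.
- One *remote* point is joined to $p_1$ by an edge of length $2\kappa$.

Set $k=\kappa+1$. Since $n=\kappa(m\kappa^2+1)+\kappa(\kappa-1)m+1$, we have $3\le\lceil n/k\rceil\le m\kappa^2$. Cores therefore have canonical priority $\theta$. Each labeled point or test has at least $m\kappa^2$ points within distance 1, and at most two at smaller distance. Its priority is thus 1.

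Suppose $a_1,\dots,a_\kappa$ form a clique. Open a unit ball at a point labeled $a_i$ in each group $i$, and make the remote point a singleton. Center $i$ serves group $i$. The test $x_{i,j,a}$ is served by center $i$ if $a\ne a_i$, and by center $j$ otherwise. Hence $\mathrm{OPT}\le\kappa$.

Conversely, consider a solution with stretch $\tau$ and cost at most $\alpha\kappa<2\kappa$. The remote point is a singleton. Every point outside group $i$ is at distance at least $1+\theta>\tau\theta$ from $p_i$. So each group contains exactly one center, and no test is a center. A test $x_{i,j,a}$ is at distance at least $3>\tau$ from all groups other than $i$ and $j$, so it is assigned to one of these two centers.

Call a group *short* if its center's cluster has radius below $1+\theta$. Such a center serves only tests joined to it by an edge. Let $i$ and $j$ be short.

Center $i$ is not a core. Otherwise $x_{j,i,b}$ would be unserved, where $b$ is the label of center $j$, or is arbitrary if that center is also a core. By symmetry, both centers have labels, say $a$ and $b$. The test $x_{i,j,a}$ must be served by center $j$, so $ab\in E(G)$.

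The number of short groups is thus at most the clique number of $G$. If this number is below $\kappa/c$, the cost exceeds $(1+\theta)(1-1/c)\kappa>\alpha\kappa$, a contradiction. Running the supposed algorithm and checking its output would therefore solve Lin's gap problem. □

### 5.2 The stretch must grow with the accuracy

**Theorem 14.** *There is a constant $c_0>0$ such that, for every integer $\tau\ge1$, no polynomial-time algorithm achieves stretch $\tau$ and cost at most $(1+c_0/\tau)\mathrm{OPT}$ with at most $k$ centers unless $\mathrm P=\mathrm{NP}$. This holds for $z=0$ and priorities in $\{0,1\}$.*

*Proof.* For some $c_0>0$, approximating minimum vertex cover in cubic graphs within $1+4c_0$ is NP-hard (Alimonti & Kann, 1997). Given a cubic graph $G$, insert $2\tau$ vertices into each edge to obtain $G'$.

Covering one subdivided edge takes exactly $\tau$ internal vertices if an endpoint is chosen, and at least $\tau+1$ otherwise. Hence
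$$\operatorname{vc}(G')=\operatorname{vc}(G)+\tau|E(G)|\le4\tau\operatorname{vc}(G),$$
and any cover of $G'$ yields a cover of $G$ with at least $\tau|E(G)|$ fewer vertices.

Give the edges of $G'$ length 2. Let $P$ consist of the vertices of $G'$, with priority 0, and its edge midpoints, with priority 1. Set $k=|V(G')|$. At any finite stretch, the centers are exactly the vertices. In particular, $\mathrm{OPT}=\operatorname{vc}(G')$.

At stretch $\tau$, a cluster of positive radius has radius $2j-1\le\tau$ for some integer $j\ge1$. Its midpoints lie on edges of the depth-$j$ tree around its center. This tree contains at most one vertex of $G$, so each level has at most three vertices.

The levels $j-1,j-3,\dots$ cover all edges of the tree. They contain at most $1+3(j-1)/2$ vertices if $j$ is odd, and at most $3j/2$ if $j$ is even. Both quantities are at most $2j-1$.

Thus a solution of stretch $\tau$ yields a vertex cover of $G'$ no larger than its cost. Cost factor $1+c_0/\tau$ would give a $(1+4c_0)$-approximate vertex cover of $G$. □

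## 6 Conclusion

Service-aware MSR admits an approximation scheme with stretch polynomial in $1/\varepsilon$ and no budget violation. Its running time is polynomial in the number of centers for every fixed number of outliers. At stretch 2, the FPT cost threshold is exactly 2.

For polynomial-time algorithms, the best stretch at cost factor $1+\varepsilon$ lies between $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-7})$. Closing this gap, derandomizing the scheme, and obtaining polynomial time for unrestricted $z$ remain open. Our scheme concerns the sum of radii only. It does not cover the norm and diameter extensions of Anonymous (2027).

## References

P. Alimonti and V. Kann. Hardness of approximating problems on cubic graphs. *CIAC*, 1997.

Anonymous. When a nearby center is not enough: Service-aware individual fairness for min-sum-radii clustering. Submission to *ICLR*, 2027.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

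M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. *Journal of Computer and System Sciences*, 68(2):417–441, 2004.

H. Feng, X. Jin, C. Fan, Z. Li, J. Huang, and Q. Feng. Minimum sum of radii with outliers: A deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time. arXiv:2612.42237, 2027.

M. Gibson, G. Kanade, E. Krohn, I. A. Pirwani, and K. Varadarajan. On metric clustering to minimize the sum of radii. *Algorithmica*, 57, 2010.

F. Grandoni, A. Gupta, and J. Yadav. FPT approximation schemes for min-sum radii and min-sum diameters clustering. arXiv:2605.10895, 2026a.

F. Grandoni, A. Gupta, and J. Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647, 2026b.

C. Jung, S. Kannan, and N. Lutz. Service in your neighborhood: Fairness in center location. *FORC*, 2020.

B. Lin. Constant approximating $k$-clique is W[1]-hard. *STOC*, 2021.

S. Mahabadi and A. Vakilian. Individual fairness for $k$-clustering. *ICML*, 2020.

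*Optimal FPT approximations for capacitated sum of radii.* arXiv:2612.36267, 2026.

J. Plesník. A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics*, 17, 1987.

M. Taziki and A. Vakilian. Scalable algorithms for sum-of-radii clustering with bounded radii. arXiv:2612.23288, 2026.
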